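# On the Heavy-Traffic Delay Region of Saturated Input-Queued Switches: A Cut Characterization with a Sharp Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $O(\log n)$, which vectors of mean queue lengths an $n\times n$ input-queued switch can achieve in the heavy-traffic limit. All ports are equally loaded, and arrivals are independent and bounded with positive rates. The answer is an explicit polyhedron with one cut inequality for each set of ports, and the logarithmic factor cannot be improved. For uniform Bernoulli traffic it follows that the optimal scaled holding cost is, up to this factor, the weight of a minimum spanning tree of the cost matrix. Cost-weighted MaxWeight can be worse than optimal by a factor of order $n^2/\log n$.

## I. Introduction

An input-queued switch in a data center carries $n^2$ flows whose delay requirements may differ widely. The arrival rates it can support are well understood, and MaxWeight scheduling supports all of them [16], [22]. Much less is known about the delays it can deliver.

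Under complete resource pooling, heavy-traffic optimal policies are available in several settings [21], [23], but a switch with all ports saturated violates this condition. For such a switch, the optimal order of the *total* queue length in heavy traffic is known [15], [20], and the regime of growing $n$ is under active study [2]. Optimal scheduling for general linear costs has been analyzed when $n=2$ [14].

For general $n$, Lu, Maguluri, Squillante and Suk [13] compute the heavy-traffic cost of $\mathbf c$-weighted MaxWeight, and they propose a lower bound based on the performance polytope of a priority queue. Their results give the optimal order $1/\epsilon$ at load $1-\epsilon$. They leave open how the optimum depends on $n$ and on the costs.

Knowing the optimum for every cost vector amounts to knowing the *delay region*, the set of achievable vectors of mean queue lengths. For a single server this region is an explicit polytope [6]. For networks, linear programs provide outer bounds [4], [11], and a related method bounds the individual queues of a switch under MaxWeight [10]. We know of no earlier description of the region of a switch with a matching achievability result.

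We give such a description for the model of [13], in the limit $\epsilon\downarrow0$ at fixed $n$. For a set $T$ of ports, let $\delta T$ be the set of queues with exactly one port in $T$. Let $x_e/\epsilon$ be a target for the mean length of queue $e$, let $\sigma_e^2$ be its arrival variance, and consider the conditions
$$
\sum_{e\in\delta T}x_e\ \ge\ \frac1{|T|}\sum_{e\in\delta T}\sigma_e^2\qquad\text{for every nonempty }T. \tag{1}
$$
We prove the following, with absolute constants.

- Conditions (1) are necessary up to a constant factor. Whenever they hold, one policy meets all $n^2$ targets simultaneously up to a factor $O(\log n)$ (Theorem III.1).
- The factor $\log n$ is unavoidable, already for uniform Bernoulli traffic (Theorem III.2).
- For that traffic, the scaled backlog can be confined to any prescribed spanning tree of queues. The optimal scaled cost lies between $\Omega(1)$ and $O(\log n)$ times the minimum spanning tree weight. There are costs for which the optimum is $\Theta(n\log n)$ while $\mathbf c$-weighted MaxWeight pays $\Omega(n^3)$.

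Our policy keeps auxiliary counters and depends on the targets and on the arrival statistics. We make no claim about the complexity of constructing it.

The result is an analogue for delay of the approximate max-flow min-cut theorem of Leighton and Rao [12]. The proof borrows region growing [7], [12], iterated contraction [1], and the duality between lengths and capacities used by Räcke [17]. Feedback along a hierarchy of cuts has been used for load balancing in [3]. The new steps are a decomposition of the arrival fluctuations with constant congestion at each time scale, and a rule that lets all time scales reuse the same spare capacity. The sharpness proof adapts Halász's proof [9] of Schmidt's discrepancy theorem [19].

§II describes the model and §III contains the heavy-traffic analysis. Concluding remarks and the longer proofs follow.

## II. Model and Formulation

Let $n\ge2$ and let $V$ be the set of $2n$ ports. The queues $e=(i,j)\in\mathcal I$ are the edges of the complete bipartite graph between inputs and outputs. For any vector $y$ and index set $X$, write $y(X)=\sum_{a\in X}y_a$, and abbreviate $\delta\{v\}$ to $\delta v$.

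Put $\chi_v=1$ for inputs and $\chi_v=-1$ for outputs. For $q\in\mathbb R^{\mathcal I}$ define
$$(\partial q)_v=\chi_v\,q(\delta v).$$
Thus $\partial q$ is the divergence of $q$ when all edges point from input to output. In particular $\partial q(T)$ is a signed sum of the $q_e$ with $e\in\delta T$.

In slot $t$ the policy selects a schedule $\mathbf S(t)$ from the set $\mathcal P$ of perfect matchings. The switch starts empty and evolves as
$$\mathbf Q(t+1)=\big(\mathbf Q(t)+\mathbf A(t)-\mathbf S(t)\big)^+ .$$

As in [13], we study a *base family* of switches indexed by $\epsilon\in(0,1)$:

- The arrivals $A_e(t)\in\{0,\dots,A_{\max}\}$ are independent over queues and slots, and identically distributed over slots.
- Their mean vector is $\boldsymbol\lambda=(1-\epsilon)\boldsymbol\nu$, where $\boldsymbol\nu$ is doubly stochastic with least entry $\nu_{\min}>0$.
- Their variances converge to $\sigma_e^2$ as $\epsilon\downarrow0$. Since $0<\nu_e<1$, every $\sigma_e$ is positive.

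Let $\boldsymbol\xi(t)=\mathbf A(t)-\boldsymbol\lambda$, let $W_v(t)=\mathbf Q(t)(\delta v)$, and let $U_v(t)\ge0$ be the unused service at port $v$. Then
$$
W_v(t+1)=W_v(t)+\boldsymbol\xi(t)(\delta v)+U_v(t)-\epsilon. \tag{2}
$$

A policy may use the entire past. Its performance is
$$\overline Q_e=\limsup_{M\to\infty}\frac1M\sum_{t<M}\mathbb E\,Q_e(t).$$
For an ergodic policy this is the steady-state mean, and Little's law converts it into a mean delay.

Call $x\in\mathbb R_+^{\mathcal I}$ *achievable* if policies can be chosen, one for each $\epsilon$, so that $\limsup_{\epsilon\downarrow0}\epsilon\overline Q_e\le x_e$ for all $e$. The *delay region* $\mathcal D$ is the set of achievable vectors. The *cut polyhedron* $\mathcal C$ is the set of $x\in\mathbb R_+^{\mathcal I}$ satisfying (1). For positive costs $\mathbf c$, define
$$
J^{(\epsilon)}(\mathbf c)=\inf_{\text{policies}}\sum_e c_e\overline Q_e,\qquad \mathrm{LP}(\mathbf c)=\min_{x\in\mathcal C}\langle\mathbf c,x\rangle .
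$$

The letter $C$ denotes positive absolute constants that may change from line to line. In estimates as $\epsilon\downarrow0$, the symbols $O(\cdot)$ and $o(\cdot)$ may depend on everything except $\epsilon$ and $t$.

## III. Heavy Traffic Analysis

We first show that the cut conditions are necessary. We then use them to split the arrival fluctuations by time scale, and we build a policy from this splitting. A state space collapse argument reduces its analysis to a Brownian estimate. Finally, we show that the resulting logarithm is the right one.

### A. Universal Lower Bound

Scheduling can influence the imbalance $\partial\mathbf Q(T)$ only through unused service, of which the ports in $T$ have just $\epsilon|T|$ per slot. Fluctuations that cannot be offset in this way must be stored in the queues of $\delta T$.

**Proposition III.1.** *If $x$ is achievable, even only along a sequence $\epsilon\downarrow0$, then $8\pi x\in\mathcal C$.*

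*Proof.* Fix $\epsilon$ and a policy with finite $\overline{\mathbf Q}$. The sequence $\mathbb EW_v(t)$ has bounded increments and bounded averages, so $\mathbb EW_v(t)/t\to0$. Let $t_0$ be uniform on $\{0,\dots,M-1\}$ and independent of the switch. By (2), for each fixed $r\ge0$,
$$
\limsup_{M\to\infty}\mathbb EQ_e(t_0+r)\le\overline Q_e,\qquad \lim_{M\to\infty}\mathbb EU_v(t_0+r)=\epsilon. \tag{3}
$$
Multiply (2) by $\chi_v$, and sum over $v\in T$ and over $H$ slots starting at $t_0$. Since $|\partial\mathbf Q(T)|\le\mathbf Q(\delta T)$, we obtain
$$
\mathbb E\Big|\sum_{r<H}\partial\boldsymbol\xi(r)(T)\Big|\le2\,\overline{\mathbf Q}(\delta T)+2\epsilon H|T| .
$$
Multiply by $\epsilon$ and let $\epsilon\downarrow0$ with $\epsilon^2H\to\tau$. The central limit theorem gives
$$\sqrt{2\tau\sigma^2(\delta T)/\pi}\le2x(\delta T)+2\tau|T|.$$
Optimizing over $\tau$ yields $x(\delta T)\ge\sigma^2(\delta T)/(8\pi|T|)$. ∎

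### B. Decomposition by Time Scale

For a linear form $g(q)=\sum_eg_eq_e$, let $\|g\|^2=\sum_e\sigma_e^2g_e^2$. This is the limiting variance of $g(\boldsymbol\xi(t))$.

A *move* $m$ consists of a level $l\in\mathbb Z_+$, a weight $w_m>0$, a linear form $g_m$, and a route $\gamma_m\in[-2,2]^{\mathcal I}$. We require $\partial\gamma_m$ to be $+1$ at one port, $-1$ at another, and zero elsewhere. These two ports are the *ends* of the move.

A move is *one-sided* if its ends are both inputs or both outputs, and *crossing* otherwise. The ends $p_m^\pm$ of a one-sided move are named so that $\gamma_m(\delta p_m^\pm)=\pm1$.

**Proposition III.2.** *There are arbitrarily large numbers $L$ for which the following holds, with $C$ depending only on $L$. For every strictly positive $x\in\mathcal C$ there are numbers $\alpha_l=\alpha_0L^{-l}>0$ and a finite set of moves such that:*

1. *$\partial q=\sum_mg_m(q)\,\partial\gamma_m$ for all $q$, and $\|g_m\|\le\alpha_lw_m$ for each move of level $l$.*
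2. *Among the moves with an end at a given port, the one-sided moves of any single level have total weight at most $1$. The crossing moves of all levels together have total weight at most $1$.*
3. *The load $\omega_{l,e}=\alpha_l^2\sum_{m\text{ of level }l}w_m|\gamma_{m,e}|$ is at most $Cx_e$, and it vanishes if $\alpha_l^2>Cnx_e$.*

The proof is in Appendix A. We fix $L$ to be an absolute constant large enough for Appendix B.

**Remark III.1.** Level $l$ will operate on the time scale $\alpha_l^2/\epsilon^2$, and a given queue is affected appreciably by $O(\log n)$ levels. Dividing the spare capacity of the ports among those levels would cost a further logarithm. The policy below instead passes all of the capacity reserved for one-sided moves from each level to the next slower one.

### C. Scheduling Policy and State Space Collapse

Fix such a set of moves and let $\eta=\epsilon/4$. The policy keeps a counter $z_m$ for each move and a deficit vector $\boldsymbol\Delta\in\mathbb R^{\mathcal I}$, all initially zero. Write $\mathbf F(t)=\sum_mz_m(t)\gamma_m$.

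**Algorithm 1 (Multiscale MaxWeight Scheduling).** In slot $t$:

1. Serve a schedule $\mathbf S(t)\in\arg\max_{\mathbf s\in\mathcal P}\langle\boldsymbol\Delta(t),\mathbf s\rangle$, and observe $\mathbf A(t)$.
2. Give each port the budget $u_v=\eta$, and treat the levels in decreasing order. For each move $m$ of the current level, let $f_m$ be the point nearest to $z_m(t)+g_m(\boldsymbol\xi(t))$ in the interval
$$[-w_mu_{p_m^-},\,w_mu_{p_m^+}]\ \text{ if $m$ is one-sided},\qquad[-w_m\eta,\,w_m\eta]\ \text{ if $m$ is crossing}.$$
After the level is finished, subtract from each $u_v$ the sum of $f_m\gamma_m(\delta v)$ over its one-sided moves.
3. Set $z_m(t+1)=z_m(t)+g_m(\boldsymbol\xi(t))-f_m$.
4. Put $d_v=2\eta-\sum_mf_m\gamma_m(\delta v)$ and $N_{ij}(t)=d_id_j/\sum_{\text{inputs }i'}d_{i'}$, with $0/0=0$. Set
$$
\mathbf R(t)=\mathbf A(t)-\mathbf F(t+1)+\mathbf F(t)+\mathbf N(t)+\frac{2\eta}{n}\mathbf 1,\qquad\boldsymbol\Delta(t+1)=\boldsymbol\Delta(t)+\mathbf R(t)-\mathbf S(t). \tag{4}
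$$

We bound the counters by a deterministic functional. For a one-sided move $m$, let $\mathcal N(m)$ be the set of one-sided moves of higher level that share an end with $m$. For a crossing move, let $\mathcal N(m)=\emptyset$. Given a path $h:(-\infty,0]\to\mathbb R^{\mathcal I}$ and $\eta>0$, define by downward induction on the level
$$
Z_m(t)=w_m\sup_{s\le t}\big\{\Gamma_m(s,t)+\Sigma_m(t)+\Sigma_m(s)-\eta(t-s)\big\}, \tag{5}
$$
where
$$
\Gamma_m(s,t)=\frac{|g_m(h(t)-h(s))|}{w_m}+\sum_{m'\in\mathcal N(m)}|g_{m'}(h(t)-h(s))|,\qquad \Sigma_m=\sum_{m'\in\mathcal N(m)}Z_{m'} .
$$
Further define
$$
\Psi_e(t)=\sum_m|\gamma_{m,e}|Z_m(t),\qquad\Phi_e(h,\eta)=\sup_{s\le0}\{\Psi_e(s)-\eta|s|/n\}.
$$
By induction, $Z_m$, $\Psi_e$ and $\Phi_e$ are subadditive in the pair $(h,\eta)$.

Extend $\boldsymbol\xi$ to an i.i.d. sequence indexed by all integers. Let $h^{(\epsilon)}$ be the piecewise linear path with these increments and $h^{(\epsilon)}(0)=0$.

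**Proposition III.3.** *Under Algorithm 1, as $\epsilon\downarrow0$,*
$$\sup_t\mathbb EQ_e(t)\le2\,\mathbb E\Phi_e(h^{(\epsilon)},\eta)+O(\log(1/\epsilon)).$$

*Proof. Feasibility.* A one-sided move removes at most the fraction $w_m$ of the budget at either end. By property 2 the budgets stay nonnegative. Their sum on each side remains $n\eta$, so $f_m=O(\epsilon)$.

The one-sided moves contribute $\eta-u_v\le\eta$ to $\sum_mf_m\gamma_m(\delta v)$, where $u_v$ is the final budget. The crossing moves contribute at most $\eta$. Hence $d_v\ge0$. The $d_v$ have equal sums on the two sides, so $\mathbf N(t)\ge0$ and $\mathbf N(t)(\delta v)=d_v$. Property 1 now gives
$$\mathbf R(t)(\delta v)=1-\epsilon+\sum_mf_m\gamma_m(\delta v)+d_v+2\eta=1.$$
Therefore all row and column sums of $\boldsymbol\Delta(t)$ vanish.

*Collapse.* We have $\mathbf R(t)=\boldsymbol\nu+\boldsymbol\xi(t)-\sum_mg_m(\boldsymbol\xi(t))\gamma_m+O(\epsilon)$. So $\mathbf R(t)$ is bounded, and its mean given the past is $\boldsymbol\nu+O(\epsilon)$.

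As in [13], [15], for $\boldsymbol\Delta\ne0$ the matrix $\boldsymbol\nu+\nu_{\min}\boldsymbol\Delta/|\boldsymbol\Delta|$ is doubly stochastic, where $|\cdot|$ is the Euclidean norm. Step 1 therefore ensures $\langle\boldsymbol\Delta,\mathbf S-\boldsymbol\nu\rangle\ge\nu_{\min}|\boldsymbol\Delta|$. For small $\epsilon$, the process $|\boldsymbol\Delta(t)|$ thus has bounded increments and drift at most $-\nu_{\min}/2$ above a fixed threshold.

Hajek's drift lemma [8] gives $\sup_t\mathbb Ee^{a|\boldsymbol\Delta(t)|}=O(1)$ for some $a>0$ independent of $\epsilon$. By Jensen's inequality,
$$
\mathbb E\max_{0\le s\le t}\big\{|\boldsymbol\Delta(s)|-\eta(t-s)/n\big\}\le\frac1a\log\sum_{r\ge0}O(1)e^{-a\eta r/n}=O(\log(1/\epsilon)). \tag{6}
$$

*Counters.* Let $m$ be one-sided, and let $u(r)$ be the budget that it finds at $p_m^+$ in slot $r$. Steps 2 and 3 give $z_m(r+1)^+=(z_m(r)+g_m(\boldsymbol\xi(r))-w_mu(r))^+$. Hence
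$$z_m(t)\le\max_{0\le s\le t}\sum_{r=s}^{t-1}\big(g_m(\boldsymbol\xi(r))-w_mu(r)\big).$$
Here $u(r)-\eta$ is a signed sum of the quantities
$$f_{m'}=g_{m'}(\boldsymbol\xi(r))-z_{m'}(r+1)+z_{m'}(r)$$
over those $m'\in\mathcal N(m)$ with an end at $p_m^+$. The counter terms telescope when summed over $r$. The same argument at $p_m^-$ bounds $-z_m$, and for crossing moves it applies with $u\equiv\eta$.

By induction, $|z_m(t+s)|\le Z_m(s)$ for integers $-t\le s\le0$, where $Z_m$ is computed from the path $h^{(\epsilon)}(t+\cdot)-h^{(\epsilon)}(t)$. The law of this path does not depend on $t$.

*Queues.* Lindley's formula, (4) and $\mathbf N\ge0$ give
$$
Q_e(t)\le\max_{0\le s\le t}\big\{F_e(t)-F_e(s)+\Delta_e(t)-\Delta_e(s)-2\eta(t-s)/n\big\}.
$$
Assign half of the last term to $\mathbf F$ and half to $\boldsymbol\Delta$. The counter bound and (6) finish the proof. ∎

### D. Delay Region and Weighted Queue Lengths in Heavy Traffic

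**Theorem III.1.** *There is an absolute constant $C$ such that every base family of $n\times n$ switches satisfies*
$$(C\log n)\,\mathcal C\ \subseteq\ \mathcal D\ \subseteq\ \tfrac1{8\pi}\,\mathcal C .$$
*Moreover, for every positive cost vector $\mathbf c$,*
$$
\frac{\mathrm{LP}(\mathbf c)}{8\pi}\le\liminf_{\epsilon\downarrow0}\epsilon J^{(\epsilon)}(\mathbf c)\le\limsup_{\epsilon\downarrow0}\epsilon J^{(\epsilon)}(\mathbf c)\le C\log n\cdot\mathrm{LP}(\mathbf c). \tag{7}
$$

*Proof.* The second inclusion is Proposition III.1. For strictly positive $x\in\mathcal C$, Proposition III.3 and Lemma A.3 in Appendix B show that Algorithm 1 achieves $(C\log n)x$. For general $x\in\mathcal C$, apply this to $x+\theta\mathbf 1$ and let $\theta$ tend to zero slowly with $\epsilon$. This proves the first inclusion and the upper bound in (7).

For the lower bound, take nearly optimal policies along a sequence attaining the lower limit. Since $\mathbf c>0$, the vectors $\epsilon\overline{\mathbf Q}$ have a convergent subsequence. Proposition III.1 applies to its limit. ∎

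### E. Explicit Expression and Sharpness for Uniform Traffic

Call the traffic *near-uniform* if $1/(2n)\le\sigma_e^2\le1/n$ for all $e$. This includes Bernoulli arrivals with $\nu_e=1/n$. Let $\mathrm{MST}(\mathbf c)$ be the least total cost of a set of queues forming a spanning tree on $V$.

**Corollary III.1.** *For near-uniform traffic and any spanning tree $\mathcal T\subseteq\mathcal I$, the vector $(C\log n)\mathbf 1_{\mathcal T}$ is achievable. Furthermore, (7) holds with $\mathrm{MST}(\mathbf c)/8\le\mathrm{LP}(\mathbf c)\le\mathrm{MST}(\mathbf c)$.*

*Proof.* We always have $|\delta T|\le n|T|$, so $\mathbf 1_{\mathcal T}\in\mathcal C$. This gives the first claim and the upper bound on $\mathrm{LP}$.

For $|T|\le n$ we also have $|\delta T|\ge n|T|/2$. Hence every $x\in\mathcal C$ gives weight at least $1/4$ to every nontrivial cut. If the graph $\{e:c_e\le r\}$ has $\kappa(r)$ components, then $x(\{e:c_e>r\})\ge(\kappa(r)-1)/8$. Integrate over $r>0$ and use $\mathrm{MST}(\mathbf c)=\int_0^\infty(\kappa(r)-1)\,dr$. ∎

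Now number the ports $1,\dots,2n$, with inputs odd and outputs even. Let $\mathcal H$ be the path formed by the queues joining consecutive ports. Let $c_e^*=1$ on $\mathcal H$ and $c_e^*=n^3$ elsewhere.

**Theorem III.2.** *For near-uniform traffic, every $x$ that is achievable along some sequence $\epsilon\downarrow0$ satisfies $\langle\mathbf c^*,x\rangle\ge C^{-1}n\log n$. Consequently the lower and upper limits of $\epsilon J^{(\epsilon)}(\mathbf c^*)$ are both $\Theta(n\log n)$, and $\theta\,\mathcal C\subseteq\mathcal D$ requires $\theta\ge C^{-1}\log n$.*

*Proof.* The first claim is proved in Appendix C. The others follow from it, since $\mathbf 1_{\mathcal H}\in\mathcal C$ has cost $2n-1$. ∎

**Remark III.2.** Rescaling $\mathcal C$ cannot close the gap. For uniform Bernoulli traffic, [15] and symmetry show that MaxWeight achieves $x=(\sigma_e^2)_e$. This vector satisfies (1) with equality at single ports.

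**Remark III.3.** By [13, Theorem III.1], the scaled cost of $\mathbf c$-weighted MaxWeight tends to $\frac n2\sum_e\sigma_e^2\zeta_e$. Here $\zeta_e$ is the squared norm of the projection of the $e$th unit vector onto the space $\{((a_i+a_j)/c_{ij})_{ij}:a\in\mathbb R^V\}$, in the inner product $\sum_ec_eq_eq'_e$. (The formula printed there has an additional factor $c_e$, which would only increase the bound below.)

For $\mathbf c^*$, the vector $((i-j)/c^*_{ij})_{ij}$ lies in this space and has squared norm at most $6n$. So $\zeta_{ij}\ge(i-j)^2/(6n)$. Under near-uniform traffic, weighted MaxWeight therefore pays $\Omega(n^3)$, which is $\Omega(n^2/\log n)$ times the optimum.

## IV. Conclusions

In a switch with all ports equally loaded, cuts are the only obstruction to meeting per-queue mean delay targets in heavy traffic, up to a factor of order $\log n$. That factor is attained on a path. The same description gives the optimal value of every linear holding cost within this factor, and it shows that using the costs as MaxWeight weights can be far from optimal. It remains open whether comparable guarantees hold uniformly in the load, or for policies that do not know the arrival statistics.

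## Appendix: Additional Proofs

### A. Proof of Proposition III.2

For a map $\phi:V\to V$, imagine that the fluctuation of each port $v$ has been relocated to $\phi(v)$. Let $s(T)=s_\phi(T)$ be the norm of the form $q\mapsto\partial q(\phi^{-1}T)$, and write $s_v=s(\{v\})$.

These forms are additive over disjoint sets, so $s$ obeys the triangle inequality. Also $s(T)^2=\sigma^2(\delta(\phi^{-1}T))$, which gives
$$
s(T)^2\le\sum_{v\in T}s_v^2. \tag{8}
$$

The next lemma relocates the fluctuations once more. Apart from an additive term, it reduces the expected fluctuation at each port by a factor of order $\sqrt k/\log k$. The capacities needed grow only by a factor of order $\log k$.

**Lemma A.1.** *Let $k\ge2$ and $\beta=C\log k$. Suppose that $\alpha>0$ and $y\in\mathbb R_+^{\mathcal I}$ satisfy $s(T)\le\alpha|T|+y(\delta T)$ for all $T$. Then, on a finite probability space, there are a map $\psi:V\to V$, a vector $\tilde y\ge0$, and signed indicators $\gamma_u$ of simple paths from $u$ to $\psi(u)$, such that surely*
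$$
s(\psi^{-1}T)\le s(T)+\tilde y(\delta T)\qquad\text{for all }T, \tag{9}
$$
*and, for all $e$ and $v$,*
$$
\mathbb E\Big[\tilde y_e+\frac1k\sum_us_u|\gamma_{u,e}|\Big]\le\beta y_e,\qquad
\mathbb E\Big[s(\psi^{-1}v)+\frac1k\sum_{u\in\psi^{-1}v}s_u\Big]\le\beta\Big(\alpha+\frac{s_v}{\sqrt k}\Big). \tag{10}
$$

*Proof. Duality.* There are finitely many choices of $\psi$ and of the paths. For each, (9) defines a polyhedron of vectors $\tilde y\ge0$. So the vectors dominating some mixture of the bracketed quantities in (10) form an upward closed polyhedron.

By separation, it suffices to prove the following. Let $\ell_e>0$ be arbitrary lengths with shortest-path metric $d$, and let $b_v>0$ be arbitrary prices. Then there are deterministic $\psi$ and $\tilde y$ satisfying (9) and
$$
\langle\ell,\tilde y\rangle+\sum_vb_vs(\psi^{-1}v)+\frac1k\sum_us_u\big(d(u,\psi(u))+b_{\psi(u)}\big)\le C\Xi, \tag{11}
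$$
where $\Xi=\log k\,\big(\langle\ell,y\rangle+\alpha\,b(V)+k^{-1/2}\sum_vb_vs_v\big)$.

Let $a_v=\min_w(d(v,w)+b_w)$. This function is positive, 1-Lipschitz and at most $b_v$. Define
$$\mu_v=a_v(s_v+\alpha)+\sum_{e\in\delta v}\ell_ey_e,$$
so that $\mu(V)\le2\sqrt k\,\Xi/\log k$. With $B(v,r)$ the closed ball, put
$$r_v=\min\big\{a_v/4,\ \inf\{r:\mu(B(v,r))>k\mu_v\}\big\}>0.$$

*Pieces.* Scan the ports in decreasing order of $r_v$. When an uncovered port $v$ is reached, let $P_\rho$ be the uncovered part of $B(v,\rho)$. Let $\mathrm{cut}(\rho)$ be the $y$-weight of the edges from $P_\rho$ to the other uncovered ports, and let
$$\mathrm{vol}(\rho)=\mu_v/k+\int_0^\rho\mathrm{cut}(r)\,dr.$$
An edge adds at most $\ell_ey_e$ to the integral, and only if it has an end in $P_\rho$. So the integral is at most $k\mu_v$ for $\rho<r_v$, and $\mathrm{vol}$ grows by a factor at most $1+k^2$ on $[0,r_v)$. Hence some $\rho<r_v$ satisfies
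$$r_v\,\mathrm{cut}(\rho)\le\log(1+k^2)\,\mathrm{vol}(\rho).$$
Declare $P=P_\rho$ a *piece*, mark it covered, and write $v_P=v$ and $r_P=r_v$. Every $u\in P$ has $r_u\le r_P\le a_u/3$.

Each edge contributes to the volume of at most one piece. An edge between two pieces is counted in the cut of the earlier one, whose $r_P$ is at least as large. Summing over the pieces gives
$$
\sum_Pr_P\big(\alpha|P|+y(\delta P)\big)\le C\Xi. \tag{12}
$$
Put $R_P=\max\{r_P,a_{v_P}/(4k)\}$. The hypothesis, (12), and $s(P)\le\sum_{u\in P}s_u$ yield
$$
\sum_PR_P\,s(P)\le C\Xi. \tag{13}
$$

*Groups.* We combine the pieces into groups $G$, with centers $v_G$, so that
$$
\sum_Ga_{v_G}s(G)\le C\Xi. \tag{14}
$$
A piece with $r_P\ge a_{v_P}/8$ forms its own group, with center $v_P$. These groups satisfy (14) by (13).

For any other piece, let $B_P=B(v_P,2R_P)$. Each $u\in P$ has $r_u<a_u/4$, and therefore
$$k\mu_u<\mu(B(u,r_u))\le\mu(B_P).$$
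Sort these pieces into classes according to $\lfloor\log_2R_P\rfloor$, and scan each class in decreasing order of $\mu(B_P)$. If $B_P$ misses the balls of all earlier leaders of its class, then $P$ becomes the leader of a new group $G$, with $v_G=v_P$ and $B_G=B_P$. Otherwise $P$ joins the group of an earlier leader of its class whose ball it meets. In either case $d(v_P,v_G)\le6R_P$.

The function $a$ varies by a factor at most $3$ on each $B_P$. So (8) gives
$$a_{v_G}^2s(G)^2\le81\sum_{u\in G}\mu_u^2\le81\,\mu(G)\,\mu(B_G)/k .$$
The balls $B_G$ of one class are disjoint. A port $p\in B_P$ forces $a_p/(6k)\le R_P\le a_p/2$, so $p$ lies in balls of at most $C\log k$ classes. Thus $\sum_G\mu(B_G)\le C\log k\cdot\mu(V)$. By the Cauchy–Schwarz inequality these groups contribute at most $C\sqrt{(\log k)/k}\,\mu(V)\le C\Xi$, which proves (14).

*The map.* Let $\psi$ send all of $G$ to a port $w_G$ attaining the minimum that defines $a_{v_G}$. Write $[u,v]$ for the indicator of a shortest path, and $G(P)$ for the group containing $P$. Set
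$$
\tilde y=y+\sum_P\sum_{u\in P}\big(\alpha+y(\delta u\cap\delta P)\big)[u,v_P]+\sum_Ps(P)\,[v_P,v_{G(P)}]+\sum_Gs(G)\,[v_G,w_G].
$$
We have $d(u,\psi(u))+b_{\psi(u)}\le Ca_u$ for all $u$. Together with (12)–(14), this gives (11).

It remains to check (9). Given $T$, let $P'$ be the set of ports of $P$ that $T$ separates from $v_P$. Replacing $T$ by the union of the pieces with $v_P\in T$ changes $s$ by at most
$$\sum_Ps(P')\le\sum_P\big(\alpha|P'|+y(\delta P')\big).$$
An edge of $\delta P'$ either lies inside $P$ and belongs to $\delta T$, or leaves $P$ from a port $u\in P'$. For each $u\in P'$, the path $[u,v_P]$ meets $\delta T$. So the first two terms of $\tilde y(\delta T)$ cover this change.

Next pass to the union of the groups with $v_G\in T$, and then to $\psi^{-1}T$. The first step adds or removes only pieces whose path $[v_P,v_{G(P)}]$ meets $\delta T$. The second adds or removes only groups whose path $[v_G,w_G]$ meets $\delta T$. The last two terms cover these changes. ∎

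*Proof of Proposition III.2. Iteration.* Take $k$ so large that $L=\sqrt k/(2\beta)$ is at least $2(1+\beta)$. Note that $L\to\infty$ with $k$. Let $\phi_0$ be the identity, take $\alpha_0\ge\max_vs_{\phi_0}(v)$, and let $x_e^l=x_e\mathbf 1\{nx_e\ge\alpha_l^2\}$.

By (1) and $|\delta T|\le n|T|$,
$$
s_{\phi_0}(T)\le\frac{\alpha_l|T|}2+\frac{x(\delta T)}{2\alpha_l}\le\alpha_l|T|+\frac{x^l(\delta T)}{2\alpha_l}.
$$
At step $l$, conditionally on the earlier steps, apply Lemma A.1 to $s_{\phi_l}$ with
$$\alpha=\alpha_l,\qquad y=y^l:=\frac{x^l}{2\alpha_l}+\sum_{l'<l}\tilde y^{\,l'}.$$
Its hypothesis follows from the previous display and (9). Denote the output by $\psi_l$, $\tilde y^{\,l}$, $\gamma^l_u$, and put $\phi_{l+1}=\psi_l\circ\phi_l$. By (10),
$$
\mathbb Ey^{l+1}\le\frac{x^{l+1}}{2\alpha_{l+1}}+(1+\beta)\,\mathbb Ey^l,\qquad\mathbb Es_{\phi_{l+1}}(v)\le\beta\alpha_l+\frac{\mathbb Es_{\phi_l}(v)}{2L}.
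$$
Since $x^l\le x^{l+1}$, induction gives
$$
\mathbb Ey^l\le x^l/\alpha_l,\qquad\mathbb Es_{\phi_l}(v)\le2\beta L\alpha_l. \tag{15}
$$

Let $g_u^l(q)=\partial q(\phi_l^{-1}u)$. Telescoping over the first $J$ steps,
$$
\partial q=\sum_{l<J}\mathbb E\sum_ug_u^l(q)\,\partial\gamma_u^l+\sum_v\mathbb Eg_v^J(q)\,\mathbf 1_v .
$$
Expand the expectations in the first sum. Each nonzero term is a move of level $l$, whose form $g$ is $g^l_u$ times the probability of the outcome. Give it the weight $\|g\|/\alpha_l$. By (10) and (15), the moves of one level have total weight at most $C$ at each port, and $\omega_{l,e}\le k\beta x_e^l$.

The remaining forms $\mathbb Eg_v^J$ sum to zero and have norm at most $C\alpha_J$. Write their contribution as moves from each $v$ to one fixed port. Assign these moves to a fixed level with $x^l=x$, and weight them by the same rule. Their weights tend to zero as $J\to\infty$, so for large $J$ the bounds persist up to constants.

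Dividing all weights by a constant and multiplying all $\alpha_l$ by the same constant preserves properties 1 and 3, up to the value of $C$. We may thus assume that the total weight at each port and level is at most $1$.

*Crossing moves.* It remains to bound the crossing weights over all levels together. Change signs so that every crossing route runs from an input to an output. Scan the crossing moves in increasing order of level. Give each the largest value $\kappa_m\in[0,w_m]$ that keeps the sum of the $\kappa$'s at every port at most $1$. Leave the fraction $\kappa_m/w_m$ of $g_m$ on $m$.

If $\kappa_m<w_m$, then at one end of $m$ the moves $m'$ scanned so far satisfy $\sum_{m'}\kappa_{m'}=1$. For the remainder $g'=(1-\kappa_m/w_m)g_m$, write
$$g'\gamma_m=\sum_{m'}\kappa_{m'}g'\,\gamma_{m'}+\sum_{m'}\kappa_{m'}g'\,(\gamma_m-\gamma_{m'}).$$
Add each term of the first sum to the form of $m'$. Each term of the second sum either has zero divergence and is discarded, or is a one-sided move. Give such a move the level of $m$ and the weight $w_m\kappa_{m'}$.

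The new one-sided moves add weight at most $2$ at each port and level. They add at most $\omega_{l,e}+2\sum_{l'\le l}L^{-2(l-l')}\omega_{l',e}$ to the load, so property 3 persists.

A crossing move $m'$ of level $l'$ ends with a form of norm at most $\kappa_{m'}(\alpha_{l'}+2\sum_{l\ge l'}\alpha_l)\le5\kappa_{m'}\alpha_{l'}$. Give it the weight $5\kappa_{m'}$, and discard it if this is zero. One more rescaling gives property 2. ∎

### B. Estimates for Theorem III.1

Let $\sigma B=(\sigma_eB_e)_e$, where the $B_e$ are independent standard Brownian motions on $(-\infty,0]$.

**Lemma A.2.** *If $L$ is a sufficiently large absolute constant, then $\mathbb E\Phi_e(\sigma B,\eta)\le Cx_e(\log n)/\eta$ for all $\eta>0$.*

*Proof.* By Brownian scaling it suffices to treat $\eta=2$. We derive two estimates with $\eta=1$ and combine them by subadditivity.

*Mean over a short interval.* Take $h=\sigma B$. Let $\|X\|_*=\inf\{a>0:\mathbb Ee^{|X|/a}\le2\}$. This is a norm that dominates $\mathbb E|X|$. By Jensen's inequality, a maximum of $M$ variables has norm at most $\log_2(2M)$ times the largest of their norms.

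We claim that, for an absolute constant $K$, every move $m$ of level $l$ and every interval $I$ of length $\tau=\alpha_l^2$ satisfy
$$
\big\|\sup\nolimits_IZ_m\big\|_*\le Kw_m\tau. \tag{16}
$$
Assume this for higher levels. The moves of $\mathcal N(m)$ have weight at most $2$ per level. So on any interval of length $\tau$,
$$\|\sup\Sigma_m\|_*\le2K\tau\sum_{r\ge1}L^{-2r}\log_2(4L^{2r})\le\tau,$$
provided $L$ is large in terms of $K$. Cutting the past into such intervals gives
$$\mathbb E\exp\Big(\frac1\tau\sup_{t\in I,\,s\le t}\Big\{\Sigma_m(s)-\frac{t-s}2\Big\}\Big)\le2+2\sum_{r\ge0}e^{-r/2}.$$

Next, $\Gamma_m(s,t)$ is a positive combination of absolute increments of standard Brownian motions. Its coefficients sum to at most $\alpha_l+2\sum_{l'>l}\alpha_{l'}\le2\alpha_l$. By convexity and scaling,
$$
\Big\|\sup_{t\in I,\,s\le t}\Big\{\Gamma_m(s,t)-\frac{t-s}2\Big\}\Big\|_*\le\tau\,\Big\|\sup_{-1\le t\le0,\,s\le t}\Big\{2|B_e(t)-B_e(s)|-\frac{t-s}2\Big\}\Big\|_*\le C\tau .
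$$
Inserting these three bounds in (5) gives (16) with a constant independent of $K$ and $L$. Take $K$ to be that constant, and then fix $L\ge3$.

Now let $I$ have length $x_e/n$. By (16),
$$\mathbb E\sup\nolimits_I\Psi_e\le K\sum_l\omega_{l,e}\log_2\big(2\lceil|I|/\alpha_l^2\rceil\big).$$
By property 3, at most $C\log n$ levels with $\alpha_l^2\ge|I|$ contribute, each at most $Cx_e$. For the other levels, property 2 gives $\omega_{l,e}\le Cn\alpha_l^2$, and their total contribution is at most $Cn|I|=Cx_e$. Hence
$$
\mathbb E\sup\nolimits_I\Psi_e\le Cx_e\log n. \tag{17}
$$

*Paths of finite energy.* Take $h=\sigma\varphi$ with $\mathcal E=\int|\dot\varphi|^2<\infty$. Let $\bar z_l$ be the supremum of $Z_m(t)/w_m$ over all $t$ and all moves of level $l$, and let it be zero if there are none. Since $\Gamma_m(s,t)\le2\alpha_l\int_s^t|\dot\varphi|$,
$$\bar z_l\le\int(2\alpha_l|\dot\varphi|-1)^++4\sum_{l'>l}\bar z_{l'} .$$
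For every $u\ge0$, a geometric sum gives $\sum_l\alpha_l^{-2}(2\alpha_lu-1)^+\le8u^2$. Therefore
$$\sum_l\frac{\bar z_l}{\alpha_l^2}\le8\mathcal E+\frac4{L^2-1}\sum_l\frac{\bar z_l}{\alpha_l^2},$$
and this finite sum is at most $16\mathcal E$. Since $\omega_{l,e}\le Cx_e$ at every level,
$$
\sup_t\Psi_e(t)\le Cx_e\,\mathcal E. \tag{18}
$$

*Concentration.* We use Borell's inequality [5]. If a set of paths has Wiener measure at least $1/2$, then with probability at least $1-e^{-u}$ the path $B$ is the sum of a member of that set and a path of energy at most $2u$.

Apply this to the set on which $\sup_I\Psi_e$ is at most twice the bound (17). By (18) and subadditivity, for the pair $(\sigma B,2)$,
$$\mathbb P\big(\sup\nolimits_I\Psi_e>Cx_e(\log n+u)\big)\le e^{-u}.$$
Cover $(-\infty,0]$ by consecutive intervals of length $x_e/n$, indexed by $r\ge0$. On the $r$th, the penalty in $\Phi_e$ is at least $2rx_e/n^2$. A union bound gives
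$$\mathbb P\big(\Phi_e(\sigma B,2)>Cx_e(\log n+u)\big)\le Cn^2e^{-u}.$$
Integrating over $u$ completes the proof. ∎

**Lemma A.3.** *With $\eta=\epsilon/4$, we have $\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb E\Phi_e(h^{(\epsilon)},\eta)\le Cx_e\log n$.*

*Proof.* We use Sakhanenko's inequality [18]. Finitely many independent centered variables $X_r$ can be coupled with independent centered Gaussians $G_r$ of the same variances so that
$$\mathbb E\max_j\Big|\sum_{r\le j}(X_r-G_r)\Big|^4\le C\sum_r\mathbb EX_r^4.$$
Apply it independently to each queue and each dyadic block of past slots. Since arrivals are bounded and their variances converge, we obtain $h^{(\epsilon)}=\sigma B+h'$, where $M_j=\sup_{|s|\le2^j}|h'(s)|$ satisfies
$$\mathbb EM_j^4=O(2^j)+o(1)\,4^j\qquad\text{uniformly in }j.$$

Let $\kappa=\theta\epsilon$, where $\theta>0$ is a small constant depending on $n$ and the moves. Put $Y=\sup_s\{|h'(s)|-\kappa|s|\}$. Choose $j_0$ with $\epsilon^{-2}\le2^{j_0}<2\epsilon^{-2}$. Then
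$$\mathbb EY\le\mathbb EM_{j_0}+\sum_{j>j_0}\frac{\mathbb EM_j^4}{(\kappa2^{j-1})^3}=o(1/\epsilon).$$

For the pair $(h',\eta/2)$, induction in (5) gives $Z_m(t)=O(Y+\kappa|t|)$. Indeed, the positive terms in (5) are $O(Y+\kappa|t|+\kappa(t-s))$, and for small $\theta$ the penalty absorbs the last part. In the same way $\Phi_e(h',\eta/2)=O(Y)$. Finally,
$$\Phi_e(h^{(\epsilon)},\eta)\le\Phi_e(\sigma B,\eta/2)+\Phi_e(h',\eta/2),$$
and Lemma A.2 applies to the first term. ∎

### C. Proof of Theorem III.2

Proposition III.1 and Corollary III.1 give $\langle\mathbf c^*,x\rangle\ge n/C$. So it suffices to show, for $n\ge4$, that $n\log n\le C(\langle\mathbf c^*,x\rangle+n)$.

Let $N=2^{K+2}$ be the largest power of two not exceeding $2n$. Let $H$ be a multiple of $2^{K+1}$ with $\epsilon^2H\to\tau\in(0,1]$. Use the random starting time $t_0$ of (3). All bounds on expectations below hold in the limit $M\to\infty$ followed by $\epsilon\downarrow0$. On the grid $\{1,\dots,N\}\times\{0,\dots,H-1\}$, define
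$$G(k,t)=\partial\mathbf Q(t_0+t)(\{1,\dots,k\}),\qquad(G,f)=\frac\epsilon H\sum_{k,t}G(k,t)f(k,t).$$

*Haar coefficients.* For $1\le l\le l'\le K$, partition the grid into $N2^{l'-l}$ rectangles of *type* $(l,l')$, each with $2^l$ ports and $2^{-l'}H$ slots. The Haar function $h_R$ of a rectangle $R$ is the product of two functions, each equal to $-1$ on the first half of a side and $+1$ on the second half. It vanishes outside $R$.

The function $\Lambda_R(v,r)=\sum_{k\ge v,\,t>r}h_R(k,t)$ is a product of two tent functions. It is supported in $R$ and has maximum $2^{l-l'}H/4$. By (2), $(G,h_R)=X_R+Y_R$, where
$$
X_R=\frac\epsilon H\sum_{v,r}\Lambda_R(v,r)\,(\partial\boldsymbol\xi(t_0+r))_v,\qquad Y_R=\frac\epsilon H\sum_{v,r}\Lambda_R(v,r)\,\chi_v\big(U_v(t_0+r)-\epsilon\big).
$$

Each port of $R$ has at least $n/2$ neighbors outside $R$. Near-uniformity therefore gives
$$\frac14\sum_v\Lambda_R(v,r)^2\le\sum_{(i,j)\in\mathcal I}\sigma_{ij}^2\big(\Lambda_R(i,r)-\Lambda_R(j,r)\big)^2\le2\sum_v\Lambda_R(v,r)^2 .$$
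Thus $X_R$ is asymptotically centered Gaussian, with variance within constant factors of $\tau8^{l-l'}$. Summing over the rectangles of type $(l,l')$, and using (3) for $Y_R$, we get
$$
C^{-1}N\sqrt\tau\,2^{(l-l')/2}\le\sum_R\mathbb E|X_R|\le CN\sqrt\tau\,2^{(l-l')/2},\qquad\sum_R\mathbb E|Y_R|\le N\tau2^{l-l'}. \tag{19}
$$

*Riesz product.* Let $f_l=\sum_R\operatorname{sign}(X_R)h_R$, summed over the rectangles of type $(l,l)$, with $\operatorname{sign}0=1$. For $0<\theta\le1/4$, put
$$\Pi=\prod_{l=1}^K(1+\theta f_l)-1 .$$
A product of distinct $f$'s with smallest index $l$ and largest index $l'$ equals $\pm h_R$ on each rectangle $R$ of type $(l,l')$. For $l<l'$, the coefficients of these products in $\Pi$ sum to $\theta^2(1+\theta)^{l'-l-1}$. Since $1+\theta<\sqrt2$, (19) gives
$$\mathbb E(G,\Pi)\ge KN\big(C^{-1}\theta\sqrt\tau-\theta\tau-C\theta^2\sqrt\tau\big).$$
Taking $\theta$ and $\tau$ to be small absolute constants, we obtain
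$$
\mathbb E(G,\Pi)\ge C^{-1}n\log n. \tag{20}
$$

*Comparison with the queues.* For each $k$, the function $1+\Pi(k,\cdot)$ is nonnegative and has time average $1$. So $|\Pi(k,\cdot)|$ has time average at most $2$. Also $|\Pi|\le2^K\le n$.

Any queue of $\mathcal H$ that crosses the cut $\{1,\dots,k\}$ is incident to port $k$. Since queue lengths are nonnegative,
$$|G(k,t)|\le W_k(t_0+t)+\mathbf Q(t_0+t)(\mathcal I\setminus\mathcal H).$$
By (2), (3) and Doob's inequality,
$$\epsilon\,\mathbb E\max_{0\le t<H}W_k(t_0+t)\le x(\delta k)+2\sqrt\tau+\tau.$$
Consequently
$$\mathbb E(G,\Pi)\le4x(\mathcal I)+6N+2n^2x(\mathcal I\setminus\mathcal H)\le C\big(\langle\mathbf c^*,x\rangle+n\big).$$
Together with (20), this proves the claim. ∎
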